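\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand{\suf}{\operatorname{suf}}
\newcommand{\Extend}{\mathsf{Extend}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\C}{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Learning Compressible Strings with Queries of Optimal Total Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An oracle holds a string $S$ of length $n$ over an alphabet of size $\sigma$, and tells us whether a string of our choice occurs in $S$. Skiena and Sundaram showed that reconstructing $S$ takes $\Theta(\sigma n)$ queries in the worst case. Fici, Prezza and Venturini showed that $O(\tau)$ queries suffice for a binary string of known length that a given computable compressor shrinks to $\tau$ bits. These bounds ignore the length of the queries, and the classical algorithm submits $\Omega(n^2)$ letters.

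We determine the cost of reconstruction when every letter counts. For $\sigma\le n$, we give a deterministic algorithm whose total query length and running time are both $O(\sigma n\log_\sigma n)$. For $\sigma\le\sqrt n/4$, we prove that no deterministic algorithm has asymptotically smaller total length. We also show that short queries are compatible with every computable compressor: a binary string of known length can be reconstructed with $O(\tau)$ queries of total length $O(n\log n)$, using exponentially many calls to the compressor. In the worst case over compressors and strings, this one algorithm is optimal up to a constant factor for every nondecreasing price $\pi(\ell)$ of a query of length $\ell$ such that $\pi(2\ell)=O(\pi(\ell))$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the string reconstruction problem we must determine an unknown string $S$, of length $n$ over an alphabet of size $\sigma$, by asking an oracle whether chosen strings are substrings of $S$. Each query may depend on the earlier answers. The problem was introduced by Skiena and Sundaram~\cite{SS95} as a model of interactive sequencing by hybridization. It also describes the extraction of a text through a search interface~\cite{AAGM20}.

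The number of queries has been studied closely. Skiena and Sundaram proved a worst-case lower bound of $\sigma n/4-O(n)$ and an upper bound of $(\sigma-1)n+O(\sigma\sqrt n)$. For known $n$, the lower-order terms were improved by Iwama et al.~\cite{ITT18}, for binary strings in the randomized and average-case settings, and by Richomme and Rosenfeld~\cite{RR23}. Margaritis and Skiena~\cite{MS95} considered queries asked in batches, and Afshar et al.~\cite{AAGM20} considered periodic strings.

Fici, Prezza and Venturini~\cite{FPV21} tied the problem to data compression. For every computable compressor $\C$, they reconstruct a binary string of known length with $O(|\C(S)|)$ queries. They also give an algorithm that asks $q=O(\sigma g\log n)$ queries, where $g$ is the size of a smallest grammar for $S$, and runs in $O(n\log (\sigma n)+q)$ time. This time bound rests on the explicit assumption that a query of any length is submitted in constant time.

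\subsection{Paying for the length of the queries}

That assumption fails whenever a query has to be synthesized, transmitted or read letter by letter. The relevant cost is then the \emph{total length} of the queries. The usual strategy maintains one confirmed substring and includes all of it in each new query. Growing this substring one letter at a time has total length $\Omega(n^2)$ on every input, and the phrase-by-phrase algorithm of~\cite{FPV21} likewise repeats the whole confirmed substring in each query.

For random strings, all repeats have logarithmic length and short probes are enough, a fact long exploited in sequencing by hybridization (see, e.g.,~\cite{FH02}). An arbitrary string may instead have repeats at every scale. A short query can then succeed because of an occurrence elsewhere in $S$, so some long queries are unavoidable. We are not aware of an earlier subquadratic worst-case bound on the total length.

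We prove the following results. All algorithms and lower bounds are deterministic.

\begin{itemize}
\item For $\sigma\le n$, total length $O(\sigma n\log_\sigma n)$ suffices, even if $n$ is unknown (Theorem~\ref{thm:short}). This is optimal for $\sigma\le\sqrt n/4$ (Theorem~\ref{thm:lbsigma}). Over a fixed alphabet, reconstruction therefore costs $\Theta(n\log n)$ letters.

\item For every compressor $\C$, a binary string of known length can be reconstructed with $O(|\C(S)|)$ queries of total length $O(n\log n)$ (Theorem~\ref{thm:universal}). Thus, up to constant factors, these two bounds need not be traded against each other. As in~\cite{FPV21}, the algorithm calls $\C$ exponentially often.

\item These two bounds are tight at every query length up to $n/4$ (Theorem~\ref{thm:lb}). Consequently the same algorithm is optimal, in the worst case over compressors and binary strings, for every nondecreasing price function with $\pi(2\ell)=O(\pi(\ell))$ (Corollary~\ref{cor:price}).

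\item The algorithm of the first item runs in $O(\sigma n\log_\sigma n)$ time, including the time to write each query in full. It asks $O(\sigma\delta\log_\sigma n\,\log(2n/\delta))$ queries, where $\delta$ is the substring complexity of $S$ (Theorem~\ref{thm:feasible}).
\end{itemize}

Our algorithm keeps a Markov model of order $k$ for each power of two $k$, and uses queries of length $\Theta(k)$ to check and correct the predictions of that model. When the model lacks information, the algorithm obtains a new fragment of $S$ recursively, with shorter queries. The fragment may come from the wrong copy of a repeat. It is useful nevertheless, since we show that the fragments collected at one scale cover each position of $S$ only $O(1)$ times. The number of queries at scale $k$ is then governed by the $k$th order empirical entropy of $S$, and the entropies of all orders add up to at most $\log n$ bits per letter.

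Several ingredients are classical. We predict from context counts as in PPM~\cite{CW84}, and locate errors by weighted bisection~\cite{Meh75}. The idea of halving a set of candidates with substring queries is from~\cite{SS95}. Its application to compressors is from~\cite{FPV21}, and we use it in the weighted form familiar from online learning~\cite{LW94}.

\subsection{Preliminary definitions}

Logarithms are in base two unless a base is shown. The alphabet $\Sigma=\{0,\dots,\sigma-1\}$ is known, and $2\le\sigma\le n$. We put $\kappa=\sigma/\log\sigma\ge1$, so that $\kappa\log n=\sigma\log_\sigma n$. The suffix of length $k$ of a string $w$ is denoted by $\suf_k(w)$.

A substring $w$ of $S$ is \emph{terminal} if $wa$ is not a substring for any $a\in\Sigma$. A terminal string occurs in $S$ exactly once, as a suffix. A substring that has a terminal suffix is itself terminal.

As in~\cite{FPV21}, a \emph{compressor} is an injective computable map $\C:\{0,1\}^+\to\{0,1\}^+$ with computable inverse.

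Let $d_k$ be the number of distinct substrings of $S$ of length $k$. The \emph{substring complexity} of $S$ is $\delta=\max_{k\ge1}d_k/k$~\cite{RRRS13,KNP23}. It is invariant under reversal, and $1\le\delta\le z$, where $z$ is the number of LZ77 phrases of $S$, with or without overlaps~\cite{KNP23}. Moreover $\delta\log_\sigma n=O(n)$, because $d_k\le\sqrt n$ for $k\le\frac12\log_\sigma n$ and $d_k\le n$ always.

We need the empirical entropy~\cite{Man01} of a list $Y$ of strings. Let $N_Y(v)$ be the total number of occurrences of $v$ in the members of $Y$, and define
\[
E_k(Y)=\min_P\sum_{x\in\Sigma^k}\sum_{a\in\Sigma}N_Y(xa)\log\frac1{P(a\mid x)}.
\]
Here $P$ assigns a probability distribution on $\Sigma$ to each $x\in\Sigma^k$, and terms with $N_Y(xa)=0$ are omitted. In the usual notation, $E_k(S)=nH_k(S)$. The next lemma is a form of the chain rule.

\begin{lemma}\label{lem:entropy}
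If the members of $Y$ have total length $L\ge1$, then for every $k\ge1$
\[
E_k(Y)\le\min\Big\{L\log\sigma,\ \frac{L\log L}{k}\Big\},
\qquad\text{and}\qquad
\sum_{k=1,2,4,\dots}k\,E_k(Y)\le 2L\log L .
\]
\end{lemma}
\begin{proof}
The uniform distribution gives $E_k\le L\log\sigma$. A model of order $k+1$ may ignore the first letter of its context, so $E_{k+1}\le E_k$. Taking $P(a\mid x)$ proportional to $N_Y(xa)$ gives $P(a\mid x)\ge N_Y(xa)/N_Y(x)$, and hence
\[
E_k\le\sum_{T\in Y}\ \sum_{i=1}^{|T|-k}\log\frac{N_Y(T[i..i+k-1])}{N_Y(T[i..i+k])}.
\]
For fixed $T$ and $i$, the sum of these terms over $k\ge1$ telescopes to at most $\log L$. Thus $\sum_{k\ge1}E_k\le L\log L$. By monotonicity, $kE_k\le\sum_{1\le j\le k}E_j$ and $kE_k\le2\sum_{k/2<j\le k}E_j$, which give the remaining claims.
\end{proof}

\section{Reconstruction with short queries}\label{sec:short}

This section describes the algorithm on which all our upper bounds are built, and proves the following.

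\begin{theorem}\label{thm:short}
There is a deterministic algorithm that reconstructs any string of unknown length $n\ge\sigma$ with substring queries of total length $O(\sigma n\log_\sigma n)$.
\end{theorem}

As in~\cite{SS95}, we make two \emph{passes}. A pass extends a known substring to the right until it is terminal. The first pass starts from the empty string and returns a suffix $w$ that occurs only once. The second pass works on the reversal of $S$, by reversing every query, and starts from the reversal of $w$. That string occurs only as a prefix, so its terminal extension is the whole reversal of $S$. The passes use separate data structures, and it suffices to analyze one of them.

\paragraph*{The extension procedure}
There is a \emph{level} for each $k=1,2,4,\dots$. Level $k$ owns a counter $c(x,a)$, initially zero, for each \emph{context} $x\in\Sigma^k$ and each letter $a$. We write $c(x)=\sum_a c(x,a)$. To \emph{record} a letter $a$ of a known substring means to increment $c(x,a)$, where $x$ consists of the $k$ letters before it. In particular, $c(x,a)>0$ implies that $xa$ occurs in $S$.

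When $c(x)>0$, let $f(x)$ be a letter that maximizes $c(x,\cdot)$, and put
\[
\lambda(x)=1-\frac{c(x,f(x))}{c(x)},\qquad
\omega(x)=\max\{1,\lceil k\lambda(x)\rceil\}.
\]
So $f(x)$ is the predicted letter and $\lambda(x)$ is its observed error rate. The \emph{weight} $\omega(x)$ lies between $1$ and $k$.

The procedure $\Extend_k(w,m)$ receives a substring $w$ and a target length $m$ with
\[
2k\le|w|<m\le\min\{|w|+2k,\ 6k\}.
\]
It returns a substring that begins with $w$ and either has length $m$, or is shorter and terminal. It performs the following \emph{round} as long as $|w|<m$, and then returns $w$.

\begin{enumerate}
\item If $c(\suf_k(w))=0$, the round is a \emph{dead end}: go to step 5.

\item \emph{Predict.} For $i=1,2,\dots$, let $x_i=\suf_k(wf_1\cdots f_{i-1})$ and $f_i=f(x_i)$. Stop at the first $t$ such that
\[
\omega(x_1)+\dots+\omega(x_t)\ge k,\quad\text{or}\quad |w|+t=m,\quad\text{or}\quad c(x_{t+1})=0.
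\]
Query $wf_1\cdots f_t$. If the answer is yes, make this string the new $w$, record its last $t$ letters, and end the round.

\item \emph{Locate.} Find the least $i$ such that $wf_1\cdots f_i$ is not a substring, by the bisection described below.

\item \emph{Correct.} Query $wf_1\cdots f_{i-1}a$ for the letters $a\ne f_i$, in nonincreasing order of $c(x_i,a)$, until the answer is yes. If it never is, return $wf_1\cdots f_{i-1}$. Otherwise make the accepted string the new $w$ and record its last $i$ letters. If $c(x_i,a)$ was positive before the round, end the round. If it was zero, the round is \emph{branching}: go to step 5.

\item \emph{Explore.} Let $u=\suf_{2k}(w)$. If an earlier execution of this step at level $k$ found $u$ to be terminal, return $w$. Otherwise compute $y=\Extend_{k/2}(u,3k)$. (For $k=1$, try all letters instead, and let $y$ be a one-letter extension of $u$, or $u$ itself if there is none.) Record all letters of $y$ except the first $k$. If $y=u$, then $u$ is terminal: remember this and return $w$.
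\end{enumerate}

Step 3 maintains an interval of candidates for $i$, initially $[1,t]$. It picks an index $j$ such that the candidates before $j$, and those after $j$, each carry at most half of the weight of the interval. The queries $wf_1\cdots f_{j-1}$ and $wf_1\cdots f_j$ tell whether $i<j$, $i=j$ or $i>j$. The initial weight is less than $2k$, so step 3 asks
\begin{equation}\label{eq:bisect}
O\big(1+\log(k/\omega(x_i))\big)
\end{equation}
queries.

We call the string $y$ of step 5 a \emph{piece} of level $k$. It is not appended to $w$, because it may extend another occurrence of $u$. A piece is \emph{trivial} if $y=u$. A trivial piece must be the suffix of $S$ of length $2k$, so the test in step 5 allows at most one per level. That test never applies in a branching round: had $u$ been a piece before, its last letter would have been recorded. Hence every branching round produces a piece.

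A dead end either ends the call or makes $c(\suf_k(w))$ positive. Every other round ends the call or lengthens $w$. By induction on the level, the procedure terminates and meets its specification.

A pass first extends $w$, by trying all letters, until $|w|\ge2$ or $w$ is found to be terminal. In the former case it repeatedly replaces $w$ by $\Extend_k(w,4k)$, where $k$ is the power of two with $2k\le|w|<4k$. It stops when such a \emph{main call} returns fewer than $4k$ letters. Each level has at most one main call, and only levels $k\le n/2$ are used. Sums over $k$ below range over the levels used.

\paragraph*{Running example}
Let $S=\texttt{CABABCCBABCAA}$, and consider a call $\Extend_2(\texttt{CABA},8)$ at a time when the only positive counters of level $2$ are $c(\texttt{BA},\texttt{B})$ and $c(\texttt{AB},\texttt{A})$. The prediction \texttt{CABABA} is rejected. Step 3 finds $i=2$, and step 4 obtains $w=\texttt{CABABC}$. The round is branching, so we explore from $u=\texttt{BABC}$.

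Suppose that level $1$ returns \texttt{BABCAA}. This piece starts at position $8$, whereas our copy of $u$ starts at position $3$. The next round therefore predicts \texttt{A} after \texttt{BC}, fails, and corrects the letter to \texttt{C}. It branches again and produces the piece \texttt{ABCCBA}, which starts at position $4$. The first piece did not extend $w$, but the model now knows the part of $S$ that it covers.

\paragraph*{Counting the pieces}
The main property of the algorithm is that pieces are spread out in $S$, whichever occurrences the recursive calls follow.

\begin{lemma}\label{lem:sep}
Let $y$ and $y'$ be nontrivial pieces of level $k$ produced in different rounds. If $y$ occurs in $S$ at position $i$ and $y'$ at position $i'$, then $|i-i'|\ge k$.
\end{lemma}
\begin{proof}
Rounds of one level do not overlap in time, so we may assume that $y$ was recorded before the round of $y'$ began. Suppose that $|i-i'|<k$.

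The occurrence of $y$ ends at position $i+3k-1$ or, if $y$ is shorter than $3k$ and thus terminal, at position $n$. We have $i'+2k\le i+3k-1$, and also $i'+2k\le n$ because $y'$ is nontrivial. Furthermore $i'+2k-1\ge i+k$. Hence the letters at positions $i'+2k-1$ and $i'+2k$ were both recorded as part of $y$.

The round of $y'$ explored from $S[i'..i'+2k-1]$. The first of the two recordings shows that this round was not branching, and the second shows that it was not a dead end. This is a contradiction.
\end{proof}

In particular, the nontrivial pieces of a level are distinct strings. At most one of them is shorter than $3k$, since two such pieces would be suffixes of $S$ starting less than $k$ apart. A call of level $k$ is either the main call or returns a piece of level $2k$. Therefore
\begin{equation}\label{eq:three}
\text{at most three calls of each level return a string shorter than their target.}
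\end{equation}

Let $p_k$ be the number of pieces and $b_k\le p_k$ the number of branching rounds of level $k$. Put $M_k=p_k+p_{2k}+1$. This bounds the number of pieces and calls of level $k$ together.

A branching round can take $\log k$ queries. The bound $b_k=O(n/k)$ alone would thus lose a logarithmic factor, and we need to know that branching cannot be frequent at many levels. The proof counts distinct windows around leftmost occurrences, as is done for the measure $\delta$ in~\cite{RRRS13,KNP23}.

\begin{lemma}\label{lem:count}
We have $M_k=O(\min\{\delta,n/k\})$ and $\sum_k k\,b_k=O(n)$.
\end{lemma}
\begin{proof}
Pad $S$ on both sides with copies of a new symbol. For $1\le j\le n$, let $W_r(j)=S[j-r..j+r]$, and let $D_r$ be the number of distinct strings $W_r(j)$. Then $D_r\le n$ and $D_r\le(2r+1)\delta+2r$.

Let $y$ be a nontrivial piece of level $k$ with leftmost occurrence at position $i$. Call the $k$ positions $j\in[i+k-1,\,i+2k-2]$ the \emph{centers} of $y$. For each of them, $W_{2k}(j)$ contains this occurrence of $y$.

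We claim that distinct pairs $(y,j)$ have distinct windows $W_{2k}(j)$. Suppose that $W_{2k}(j)=W_{2k}(j')$, where $j'$ is a center of a piece $y'$ with leftmost occurrence $i'$. Then $y'$ also occurs at position $j-(j'-i')$, whose distance from $i$ is $|(j-i)-(j'-i')|<k$. By Lemma~\ref{lem:sep}, $y=y'$, and so $i=i'$. Now $y$ occurs at $i+(j-j')$ and, symmetrically, at $i-(j-j')$. Since $i$ is leftmost, $j=j'$. This proves the claim.

It follows that $k(p_k-1)\le D_{2k}$, which gives the bound on $M_k$.

For the second bound, let $k\ge4$. For a window $v$ of radius $k/4$, let $e(v)\ge1$ be the number of distinct windows of radius $2k$ that have $v$ in the middle. Consider a nontrivial piece produced by a branching round. Its centers are exactly the positions of the context $x$ at which the prediction was corrected. In $S$, this context is followed by two different letters, namely the predicted one and the correcting one.

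For the $k/2$ middle centers $j$, the window $W_{k/4}(j)$ lies within $x$, while $W_{2k}(j)$ includes the letter after $x$. Hence $e(W_{k/4}(j))\ge2$ for these centers. By the claim,
\[
D_{2k}-D_{k/4}=\sum_v\big(e(v)-1\big)\ \ge\ \frac12\sum_{v:\,e(v)\ge2}e(v)\ \ge\ \frac{k(b_k-1)}4 .
\]
Summed over $k=4,8,\dots$, the left side telescopes to at most $3n$. Finally, $\sum_k k\le n$, and levels $1$ and $2$ contribute $O(n)$ because $b_k\le M_k$.
\end{proof}

\paragraph*{Counting the queries}
We charge most queries of level $k$ to the potential
\[
\Phi=\sum_{x\in\Sigma^k}\log\frac{c(x)!}{\prod_a c(x,a)!}.
\]
It starts at zero, and recording $a$ after $x$ increases it by $\log\frac{c(x)+1}{c(x,a)+1}\ge0$. Let $\Phi_k$ be its value at the end of the pass.

\begin{lemma}\label{lem:potential}
We have $\Phi_k\le9E_k(S)$ and $\Phi_k=O(M_k\min\{k\log\sigma,\log n\})$.
\end{lemma}
\begin{proof}
Let $Y$ list the pieces of level $k$ and the strings returned by the calls of level $k$. Each recording corresponds to its own position in a member of $Y$, so $c(x,a)\le N_Y(xa)$. For any $P$, the multinomial theorem gives
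\[
\frac{c(x)!}{\prod_a c(x,a)!}\ \prod_aP(a\mid x)^{c(x,a)}\le1 .
\]
Taking logarithms and summing over $x$, we obtain $\Phi_k\le E_k(Y)$.

Fix an occurrence in $S$ of each member of $Y$. By Lemma~\ref{lem:sep}, a position of $S$ is covered by at most three nontrivial pieces of level $k$ and at most three of level $2k$. The other members of $Y$ are at most two trivial pieces and the result of the main call. Thus $N_Y(xa)\le9N_S(xa)$, and so $E_k(Y)\le9E_k(S)$.

The total length of $Y$ is at most $\min\{6kM_k,9n\}$, so the second bound follows from Lemma~\ref{lem:entropy}.
\end{proof}

\begin{lemma}\label{lem:rounds}
The number of rounds of level $k$, and the number of queries in their steps 2--4, are $O(B_k)$, where
\[
B_k=\kappa\,\Phi_k+M_k+(\sigma+\log k)(b_k+1).
\]
\end{lemma}
\begin{proof}
Counters and weights refer to the beginning of the round under consideration, and $\Delta\Phi$ is the increase of the potential during that round. There are four kinds of rounds.

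\emph{Dead ends.} These ask no query in steps 2--4. Each produces a piece or ends a call, so there are at most $M_k$.

\emph{Rounds whose prediction is accepted.} These ask one query. If the prediction stopped because $|w|+t=m$ or $c(x_{t+1})=0$, the round is the last of its call or is followed by a dead end. This happens $O(M_k)$ times.

Otherwise $k\le\sum_{i\le t}\omega(x_i)<2k$. Since $k\lambda(x)\le\omega(x)\le1+k\lambda(x)$, we get
\[
1\le\frac tk+\sum_{i\le t}\lambda(x_i)\qquad\text{and}\qquad\sum_{i\le t}\lambda(x_i)<2 .
\]
A context $x$ with $\lambda(x)>0$ has $\lambda(x)\ge1/c(x)$, so it appears fewer than $2c(x)$ times among $x_1,\dots,x_t$. Recording its $r$th appearance increases the potential by
\[
\log\frac{c(x)+r}{c(x,f(x))+r}
=-\log\Big(1-\frac{\lambda(x)c(x)}{c(x)+r}\Big)\ \ge\ \frac{\lambda(x)}3 .
\]
Hence $1\le t/k+3\Delta\Phi$. A call appends at most $2k$ letters, so there are at most $2M_k+3\Phi_k$ such rounds.

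\emph{Rounds corrected by a letter $a$ with $c(x_i,a)>0$.} Let $\rho=c(x_i)/c(x_i,a)$. As $a\ne f(x_i)$, we have $\rho\ge2$ and $\omega(x_i)\ge k\lambda(x_i)\ge k/\rho$. By~\eqref{eq:bisect}, steps 2 and 3 ask $O(\log\rho)$ queries. At most $\rho$ letters have a counter as large as that of $a$, so step 4 asks at most $\min\{\sigma,\rho\}=O(\kappa\log\rho)$ queries. On the other hand, recording $a$ gives
\[
\Delta\Phi\ge\log\frac{c(x_i)+1}{c(x_i,a)+1}\ge\log\frac{\rho+1}2\ge\frac12\log\rho .
\]
These rounds therefore ask $O(\kappa\Phi_k)$ queries in all.

\emph{Branching rounds, and rounds that return in step 4.} By~\eqref{eq:three} there are at most $b_k+3$ of them. Each asks $O(\sigma+\log k)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Lemmas~\ref{lem:entropy} and~\ref{lem:potential} give $\sum_k k\Phi_k\le18n\log n$. Lemma~\ref{lem:count} gives $\sum_k kM_k=O(n\log n)$ and $\sum_k k(b_k+1)=O(n)$. Since $\sigma\le\kappa\log n$,
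\begin{equation}\label{eq:total}
\sum_k kB_k=O(\kappa\,n\log n).
\end{equation}
A query in steps 2--4 of level $k$ has length at most $6k$. By Lemma~\ref{lem:rounds}, these queries have total length $O(\kappa n\log n)$. The only other queries start the pass or compute the pieces of level $1$. There are $O(\sigma M_1)=O(\sigma n)$ of them, each of length at most three.
\end{proof}

\section{Universal string reconstruction}\label{sec:universal}

In this section the alphabet is binary and $n$ is known. We show that the bound of Theorem~\ref{thm:short} can be achieved together with the query bound of~\cite{FPV21}, and then that the combination is tight.

\begin{theorem}\label{thm:universal}
For every compressor $\C$ there is a deterministic algorithm that reconstructs any binary string $S$ of known length $n$ with $O(|\C(S)|)$ substring queries of total length $O(n\log n)$. The hidden constants do not depend on $\C$.
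\end{theorem}

\paragraph*{Guessing with a compressor}
Let $\tau=|\C(S)|$. Give each $T\in\{0,1\}^n$ the mass $4^{-|\C(T)|}$. Since $\C$ is injective, the total mass is at most $\sum_{j\ge1}2^j4^{-j}=1$. A candidate $T$ is \emph{alive} if it agrees with all answers of the oracle so far. A string is \emph{heavy} if the alive candidates that contain it carry more than half of the alive mass. The empty string and all substrings of accepted queries are heavy.

The procedure $\Guess(v,m)$ receives such a known substring $v$, with $|v|\le m$. It appends letters to $v$ one at a time, keeping the string heavy, until the length is $m$ or neither extension is heavy. It then queries the resulting string $u$.
\begin{itemize}
\item If $u$ is rejected, the guess \emph{fails}.
\item If $u$ is accepted and $|u|=m$, the guess \emph{succeeds} with $u$.
\item Otherwise it queries $u0$ and $u1$. If one is accepted, the guess fails. If neither is, $u$ is terminal and the guess succeeds with $u$.
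\end{itemize}
A guess asks at most three queries, each of length at most $m$. In a failure, either a heavy string is rejected or a string that was not heavy is accepted. In both cases the alive mass is at least halved. Since $S$ stays alive and has mass $4^{-\tau}$,
\begin{equation}\label{eq:fail}
\text{at most $2\tau$ guesses fail, whatever their arguments.}
\end{equation}
When we work on the reversal of $S$, we reverse the candidates as well and keep their masses.

\paragraph*{Combining guesses and rounds}
We modify $\Extend_k$ so that a failed guess pays for everything it does.
\begin{enumerate}
\item[(a)] Before each round, run $\Guess(w,m)$. If it succeeds with $u$, the call returns $u$.
\item[(b)] Before each query of steps 2--4, run $\Guess(v,m)$. Here $v$ is the longest of $w$ and the queries of steps 2--4 accepted so far in this round. If the guess succeeds with $u$, finish steps 2--4 of this round without the oracle and without further guesses, answering yes to a query exactly when it is a prefix of $u$. Step 5, if reached, is executed as usual.
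\end{enumerate}
Rule (b) finishes the round, rather than returning $u$, so that the queries already spent on it are still charged to the potential or to a piece.

\begin{lemma}\label{lem:robust}
The modified procedure meets the specification of $\Extend_k$, and Lemmas~\ref{lem:sep}--\ref{lem:rounds} remain valid for it. In Lemma~\ref{lem:rounds}, both real and simulated queries of steps 2--4 are counted.
\end{lemma}
\begin{proof}
Apart from the rules for recording and exploring, which are unchanged, the analysis of Section~\ref{sec:short} uses two facts.
\begin{enumerate}
\item[(i)] The current string $w$ is always a substring. A call returns a substring that begins with its current $w$ and has length $m$ or is terminal.
\item[(ii)] Within a round, the answers for the prefixes of the prediction are yes up to some length and no beyond it.
\end{enumerate}
The analysis allows a call to end between two rounds, and it does not otherwise rely on a negative answer being true. Rule (a) clearly preserves both facts.

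Suppose that a guess of rule (b) succeeds with $u$. The round's own queries accepted before that moment are prefixes of the prediction, hence of $v$, hence of $u$. Those rejected are not substrings, so they are not prefixes of $u$. Thus the entire round runs as if every query were answered by the test ``is it a prefix of $u$?''. This gives (ii), and shows that the new $w$ is a prefix of $u$ and therefore a substring.

If step 4 returns, the returned string is a prefix of $u$ that no letter extends to a longer prefix of $u$. It is therefore $u$ itself. Being shorter than $m$, it is terminal. So (i) holds too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Run the two passes with the modified procedure.

We first bound the total length. At level $k$, the number of guesses is at most the number of calls, plus the number of rounds, plus the number of queries of steps 2--4. This is $O(B_k)$ by Lemma~\ref{lem:robust}. Each guess submits at most $18k$ letters, so by~\eqref{eq:total} the total length remains $O(n\log n)$.

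We now count the queries over all levels. Each round is preceded by its own failed guess of rule (a). Each real query of steps 2--4 is preceded by its own failed guess of rule (b). By~\eqref{eq:fail}, there are $O(\tau)$ rounds and $O(\tau)$ such queries. In step 5, a round starts at most one call or, at level $1$, asks at most two queries. Including the main calls, there are therefore $O(\tau+\log n)$ calls. At most one guess of rule (a) succeeds in each call, and at most one guess of rule (b) in each round. Hence the algorithm asks $O(\tau+\log n)$ queries.

To remove the term $\log n$, begin with the following attempt. Repeat $\Guess$ on the empty string with target $n$ until it succeeds. The result is $S$ or a terminal string. In the latter case, reverse it and repeat $\Guess$ on it with target $n$, now working on the reversal of $S$. The first success reveals $S$. By~\eqref{eq:fail}, the attempt needs at most $2\tau+2$ guesses. We abandon it after $\lceil\log n\rceil$ guesses, so its total length is $O(n\log n)$. If it has not finished by then, we have $\log n=O(\tau)$, and we run the two passes.
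\end{proof}

Fici et al.\ observe that the sequence of answers received by a deterministic reconstruction algorithm is a compressed representation of $S$~\cite[Lemma~3]{FPV21}. By Theorem~\ref{thm:universal}, any such algorithm for binary strings can therefore be replaced, when $n$ is known, by one of total length $O(n\log n)$ that asks at most a constant factor more queries on each input. The replacement need not preserve the running time.

\paragraph*{Optimality at every length}
The algorithm of Theorem~\ref{thm:universal} asks $O(\min\{\tau,n\log n/\ell\})$ queries longer than $\ell$, for all $\ell$ at once. This cannot be improved even by an algorithm designed for a single value of $\ell$.

\begin{theorem}\label{thm:lb}
Let $n$ be sufficiently large, and let $1\le\tau\le n$ and $1\le\ell\le n/4$ be integers. There is a compressor $\C$ such that every deterministic reconstruction algorithm asks $\Omega(\min\{\tau,n\log n/\ell\})$ queries longer than $\ell$ on some $S\in\{0,1\}^n$ with $|\C(S)|\le\tau$.
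\end{theorem}
\begin{proof}
We may assume $\ell\ge\lceil\log n\rceil+1$, because at that value the claimed bound is already $\Omega(\tau)$. Let $m=\lfloor n/(4\ell)\rfloor\ge n/(8\ell)$. For $1\le i\le m$, let the block $U_i$ consist of a $1$ followed by $i$ written with $\lceil\log n\rceil$ bits. Consider the strings
\[
0^{e_1}U_{i_1}\,0^{e_2}U_{i_2}\cdots0^{e_m}U_{i_m}\,00\cdots0
\]
of length $n$, where $(i_1,\dots,i_m)$ is a permutation of $(1,\dots,m)$ and $\ell\le e_j<2\ell$. The final padding has length at least $n-3\ell m\ge\ell$.

Blocks begin with $1$ and have a fixed length, so different choices give different strings. The family thus has $m!\,\ell^m\ge(m\ell/\mathrm e)^m=2^{\Omega(n\log n/\ell)}$ members. In every member, the substrings of length at most $\ell$ are exactly those of the strings $0^\ell U_i0^\ell$. So queries of length at most $\ell$ do not distinguish between members.

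Let $t\le\tau$ be the largest integer such that the family has at least $2^t$ members. Let $\C$ map $2^t$ of them bijectively to $\{0,1\}^t$, and map every other nonempty string $T$ to $1^tT$. Distinguishing the chosen members takes at least $t$ queries longer than $\ell$ in the worst case.
\end{proof}

Suppose now that a query of length $\ell$ has price $\pi(\ell)>0$, and define
\[
V_\pi(n,\tau)=\max_{1\le\ell\le n}\ \pi(\ell)\cdot\min\Big\{\tau,\frac{n\log n}{\ell}\Big\}.
\]

\begin{corollary}\label{cor:price}
Without knowing $\pi$, the algorithm of Theorem~\ref{thm:universal} pays $O(V_\pi(n,\tau))$ on every $S\in\{0,1\}^n$ with $|\C(S)|\le\tau$. If $\pi$ is nondecreasing and $\pi(2\ell)=O(\pi(\ell))$, then for all large $n$ and all integers $1\le\tau\le n$ there is a compressor for which every deterministic algorithm pays $\Omega(V_\pi(n,\tau))$ on some such $S$.
\end{corollary}
\begin{proof}
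Empty queries and queries longer than $n$ need not be sent. For $1\le\ell\le n$, the definition gives
\[
\pi(\ell)\le V_\pi(n,\tau)\Big(\frac1\tau+\frac{\ell}{n\log n}\Big).
\]
Summing over the queries and applying Theorem~\ref{thm:universal} proves the upper bound. For the lower bound, apply Theorem~\ref{thm:lb} to the length $\ell$ that attains the maximum. If this length exceeds $n/4$, use $\lfloor n/4\rfloor$ instead, which lowers the price by at most a constant factor.
\end{proof}

For example, if $\pi(\ell)=\ell^\alpha$ with $0\le\alpha\le1$, and $\log n\le\tau\le n$, the optimal worst-case price is $\Theta(\tau^{1-\alpha}(n\log n)^\alpha)$.

\section{A feasible algorithm for the reconstruction}\label{sec:feasible}

We return to general alphabets and to the unmodified algorithm of Section~\ref{sec:short}. We first show that its dependence on $\sigma$ is the right one.

\begin{theorem}\label{thm:lbsigma}
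For $2\le\sigma\le\sqrt n/4$, every deterministic reconstruction algorithm has total query length $\Omega(\sigma n\log_\sigma n)$ in the worst case, even if $n$ is known.
\end{theorem}
\begin{proof}
For $\sigma=2$, use Theorem~\ref{thm:lb} with $\tau=n$ and $\ell=\lfloor n/4\rfloor$. For $\sigma\ge3$, put $m=\lfloor\sqrt n/4\rfloor\ge\sigma$, $h=\lfloor\log_\sigma m\rfloor$, $A=\Sigma\setminus\{0\}$ and $Z=0^{3m}$. For $x_1,\dots,x_m\in A^h$, form the string
\[
Z\ \prod_{x\in A^h}\big(x\,Z\,1\,Z\big)\ \prod_{i=1}^m\big(1\,0^{m+i}\,x_i\,Z\big).
\]
Since $|A|^h\le m$ and $h\le m$, its length is at most $13m^2+5m\le n$. Prepend zeros to reach length $n$. We call the $mh$ letters of $x_1,\dots,x_m$ \emph{hidden}. A query is \emph{anchored} if it contains a nonempty run of fewer than $3m$ zeros with a nonzero letter on each side.

Suppose that an occurrence of an unanchored query covers a letter of $x_i$. Then it lies within $0^{m+i}x_iZ10^{m+i+1}$ or, for $i=m$, within $0^{2m}x_mZ$. In both cases the query also occurs in the fixed part $Zx_iZ1Z$. So the answers to unanchored queries do not depend on the hidden letters.

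An anchored query can occur only if its short run has length $m+i$ for some $1\le i\le m$. It is then longer than $m$, and the run determines its position. Its answer is therefore constant, or else a conjunction of conditions that each prescribe the value of one hidden letter.

The adversary keeps a set of possible values for each hidden letter, initially $A$. If all remaining strings agree on a query, it gives their common answer. Otherwise the query prescribes a possible value for some hidden letter that has at least two. The adversary deletes this value and answers no. The algorithm cannot stop before all sets are singletons, which takes $mh(\sigma-2)$ queries longer than $m$. Their total length is at least $m^2h(\sigma-2)=\Omega(\sigma n\log_\sigma n)$.
\end{proof}

We measure time on a word RAM with $\Theta(\log n)$-bit words, where each query must be written in full at one letter per step. In this model Theorem~\ref{thm:lbsigma} is also a lower bound on time, and the next theorem matches it.

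\begin{theorem}\label{thm:feasible}
Let $S$ have unknown length $n\ge\sigma$ and substring complexity $\delta$. The algorithm of Section~\ref{sec:short} reconstructs $S$ with
\[
q=O\Big(\sigma\,\delta\log_\sigma n\cdot\log\Big(2+\frac{n}{\delta\log_\sigma n}\Big)\Big)
\]
queries. It runs in $O(\sigma n\log_\sigma n)$ time, including the writing of the queries, and uses $O(n\log(2\delta))$ words of space.
\end{theorem}

Since $\delta\log_\sigma n=O(n)$, we always have $q=O(\sigma n)$. Since $\delta\le z$, we also have $q=O(\sigma z\log_\sigma n\,\log(2n/z))$, which recovers the LZ77 query bound of~\cite{FPV21} with short queries. The theorem does not imply their grammar bound $O(\sigma g\log n)$.

\begin{proof}
\emph{Number of queries.} We have $b_k+1\le M_k$ and $\sigma+\log k=O(\kappa\min\{k\log\sigma,\log n\})$. Lemmas~\ref{lem:count} and~\ref{lem:potential} therefore give
\[
B_k=O\big(\kappa\cdot\min\{\delta,n/k\}\cdot\min\{k\log\sigma,\log n\}\big).
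\]
Each level thus contributes $O(\kappa\delta\log n)$ queries. The bounds for $k\le\log_\sigma n$ form a geometric series with sum $O(\kappa\delta\log n)$, and so do those for $k\ge n/\delta$. There are $O(\log(2+n/(\delta\log_\sigma n)))$ other levels. The $O(\sigma M_1)=O(\sigma\delta)$ queries outside steps 2--4 also fit within the bound.

\emph{Naming the contexts.} Level $k$ keeps a text $X_k$. We append to it each piece of level $k$, and the last $k$ letters of the input of each call of level $k$. Thus $|X_k|=O(kM_k)$. We maintain the suffix tree of $X_k$ with Ukkonen's algorithm~\cite{Ukk95}, which takes linear space and $O(\log\sigma)$ amortized time per letter.

After each letter, that algorithm provides the longest suffix of $X_k$ that has an earlier occurrence, and such an occurrence. If this suffix has length at least $k$, the last $k$ letters inherit the name of the context that ends where the earlier occurrence ends. Otherwise they receive a new name. Two contexts then have the same name exactly when they are equal.

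\emph{Maintaining the counters.} For each name $x$ we store $c(x)$, $f(x)$ and $\omega(x)$. The positive counters $c(x,a)$ are kept in two balanced search trees with linked leaves, one ordered by letter and one by value. Each counter points to the name of $\suf_k(xa)$, so a call can keep the name of $\suf_k(w)$ by following pointers. The only exception is the last letter of a branching round. There the pointer and the name are filled in when the piece of that round, which contains $x_ia$, is appended to $X_k$. A recording takes $O(\log\sigma)$ time, and level $k$ performs $O(kM_k)$ recordings.

\emph{Totals.} Building a prediction, choosing a bisection point, performing the test of step 5 and writing a query each take $O(k)$ time. Listing the letters whose counter is zero takes $O(\sigma)$ time, and is needed only in branching rounds and rounds that return in step 4. Level $k$ therefore takes $O(kB_k+kM_k\log\sigma)$ time. By~\eqref{eq:total}, Lemma~\ref{lem:count} and $\log\sigma=O(\kappa)$, the sum over all levels is $O(\kappa n\log n)$. The queries outside steps 2--4 add $O(\sigma n)$ time. The space is $O(n+\sum_k\min\{\delta k,n\})=O(n\log(2\delta))$ words.
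\end{proof}

\section{Conclusions and future work}

Charging for every letter of every query raises the worst-case cost of reconstruction over a fixed alphabet only from $\Theta(n)$ to $\Theta(n\log n)$. For binary strings of known length, this total length is compatible with a number of queries proportional to the output size of any compressor. The two bounds together determine the worst-case cost under every price function covered by Corollary~\ref{cor:price}.

Our universal algorithm enumerates all candidates. It would be interesting to know for which compressors its two guarantees can be met in polynomial time, and in particular whether $O(g\log n)$ queries of total length $O(n\log n)$ can be found efficiently. We also leave open whether the space in Theorem~\ref{thm:feasible} can be made linear.

Finally, our analysis relies on every piece being a true substring. With an oracle that sometimes errs, a false piece would corrupt the model of the level above it, and we do not know the optimal total length in that setting.

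\begin{thebibliography}{99}

\bibitem{SS95}
S.~Skiena, G.~Sundaram, Reconstructing strings from substrings, J. Comput. Biol. 2~(2) (1995) 333--353.

\bibitem{AAGM20}
R.~Afshar, A.~Amir, M.~T. Goodrich, P.~Matias, Adaptive exact learning in a mixed-up world: Dealing with periodicity, errors and jumbled-index queries in string reconstruction, in: SPIRE 2020, pp. 155--174.

\bibitem{ITT18}
K.~Iwama, J.~Teruyama, S.~Tsuyama, Reconstructing strings from substrings: Optimal randomized and average-case algorithms, arXiv:1808.00674 (2018).

\bibitem{RR23}
G.~Richomme, M.~Rosenfeld, Reconstructing words using queries on subwords or factors, arXiv:2301.01571 (2023).

\bibitem{MS95}
D.~Margaritis, S.~Skiena, Reconstructing strings from substrings in rounds, in: FOCS 1995, pp. 613--620.

\bibitem{FPV21}
G.~Fici, N.~Prezza, R.~Venturini, Adaptive learning of compressible strings, Theor. Comput. Sci. 896 (2021) 46--52.

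\bibitem{FH02}
A.~M. Frieze, B.~V. Halld\'orsson, Optimal sequencing by hybridization in rounds, J. Comput. Biol. 9~(2) (2002) 355--369.

\bibitem{CW84}
J.~G. Cleary, I.~H. Witten, Data compression using adaptive coding and partial string matching, IEEE Trans. Commun. 32~(4) (1984) 396--402.

\bibitem{Meh75}
K.~Mehlhorn, Nearly optimal binary search trees, Acta Informatica 5 (1975) 287--295.

\bibitem{LW94}
N.~Littlestone, M.~K. Warmuth, The weighted majority algorithm, Inf. Comput. 108~(2) (1994) 212--261.

\bibitem{RRRS13}
S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, A.~Smith, Sublinear algorithms for approximating string compressibility, Algorithmica 65~(3) (2013) 685--709.

\bibitem{KNP23}
T.~Kociumaka, G.~Navarro, N.~Prezza, Toward a definitive compressibility measure for repetitive sequences, IEEE Trans. Inf. Theory 69~(4) (2023) 2074--2092.

\bibitem{Man01}
G.~Manzini, An analysis of the Burrows--Wheeler transform, J. ACM 48~(3) (2001) 407--430.

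\bibitem{Ukk95}
E.~Ukkonen, On-line construction of suffix trees, Algorithmica 14~(3) (1995) 249--260.

\end{thebibliography}

\end{document}
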